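# Fixed-domain asymptotics and covariance tapering for smooth transformations of Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X(x)=G(x,Z(x))$, where $G$ is an unknown smooth function and $Z$ is a vector of independent, identically distributed Gaussian Matérn fields with known smoothness $\nu$. In general $X$ is neither Gaussian nor stationary. We study the Gaussian maximum likelihood estimator of the microergodic parameter, with a fixed working range, computed from $X$ at $n$ arbitrary distinct sites in a cube of $\mathbb R^d$. A sufficiently smooth covariance taper may be used, and its support may shrink at an explicit polynomial rate. For all $d$ and $\nu$, the estimator is strongly consistent for the average over the sites of a local microergodic parameter, which is usually random. For $d\le3$, under a stronger condition on the taper, the error is asymptotically mixed normal at rate $\sqrt n$ if $\nu>d/4$, if $\nu=1/2$, or if $G$ is affine in $Z$. For every other $\nu$, this limit theorem fails for a squared Gaussian field on a grid. The case $X=Z$ gives the theorems of Wang and Loh (2011) with faster shrinking tapers.

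**AMS subject classifications:** Primary 62M30; secondary 60F05, 60G60, 62E20.

**Keywords and phrases:** Covariance tapering, fixed-domain asymptotics, Matérn covariance, non-Gaussian random field, quasi-likelihood, stable convergence, strong consistency.

## 1. Introduction

Let $\nu>0$ be known. The Matérn correlation function on $\mathbb R^d$ with inverse range $\alpha>0$ is
$$K(x;\alpha)=\frac{(\alpha\|x\|)^\nu}{2^{\nu-1}\Gamma(\nu)}\mathcal K_\nu(\alpha\|x\|),\tag{1}$$
where $\mathcal K_\nu$ is the modified Bessel function of the second kind. Its spectral density is
$$f(w;\alpha)=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)}\,\frac{\alpha^{2\nu}}{(\alpha^2+\|w\|^2)^{\nu+d/2}}.\tag{2}$$

A random field $X$ is observed at distinct nonrandom sites $x_1,\dots,x_n\in[0,T]^d$, which may change with $n$. Write $\mathbf X_n=(X(x_1),\dots,X(x_n))'$. Fix $\alpha_1>0$ and let $\tilde{\mathbf R}_n$ have entries
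$$K(x_i-x_{i'};\alpha_1)\,K_{\rm tap}\big((x_i-x_{i'})/\gamma_n\big).$$
Here $K_{\rm tap}$ is either a compactly supported correlation function, called the taper, or the constant 1. Maximizing the $N_n(0,\sigma_1^2\tilde{\mathbf R}_n)$ likelihood over $\sigma_1$ gives the following estimator of $\sigma_1^2\alpha_1^{2\nu}$:
$$\hat\theta_n=\frac{\alpha_1^{2\nu}}{n}\,\mathbf X_n'\tilde{\mathbf R}_n^{-1}\mathbf X_n.\tag{3}$$

Suppose for the moment that $d\le3$ and that $X$ is mean-zero Gaussian with covariance $\sigma^2K(\cdot;\alpha)$. Strong consistency of $\hat\theta_n$ for the microergodic parameter $\sigma^2\alpha^{2\nu}$ is due to Zhang [19] without a taper, and to Kaufman, Schervish and Nychka [12] with a fixed one. Du, Zhang and Mandrekar [8] obtained asymptotic normality for $d=1$. Wang and Loh [16] proved both properties for $d\le3$ and arbitrary sites, and allowed $\gamma_n$ to decrease as a small power of $n$.

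Later work treats an estimated range (Kaufman and Shaby [13]), generalized Wendland covariances (Bevilacqua, Faouzi, Furrer and Porcu [4]), unknown smoothness on grids (Simas and Wallin [15]), and general spectral densities with power-law expansions (Castruccio [5, 6]). All of these results assume a Gaussian field with a stationary covariance. Wang and Loh stress that their own proofs depend on Gaussianity and on the Matérn form, and they refer to [19] for the obstacles to removing these assumptions.

Less is known outside the Gaussian model. Bachoc, Bétancourt, Furrer and Klein [1] study the Gaussian likelihood for transformed Gaussian processes on increasing domains. On a fixed domain, the closest work is that of Chan and Wood [7]. They consider increment-based estimators of the fractal dimension of a transformed Gaussian field on a grid with $d\le2$, and they find several limiting regimes, with variances that can be random. Korte-Stapff, Karvonen and Moulines [14] prove consistency of smoothness estimators for certain non-Gaussian fields at quasi-uniform sites. Bevilacqua and Araya [3] study kriging for transformations of several Gaussian fields, and the norm of the gradient of the transformation plays a role there similar to its role below. When $d=1$ and $\nu=1/2$, (3) is close to a realized variance, and our results parallel those for volatility estimation (Jacod and Protter [9], Xiu [18]). We know of no fixed-domain limit theory for (3) that covers non-Gaussian fields at arbitrary sites.

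This article gives such a theory for the model
$$X(x)=G(x,Z(x)),\qquad Z=(Z^1,\dots,Z^p)'.\tag{4}$$
The $Z^l$ are independent continuous mean-zero Gaussian fields with covariance $\sigma^2K(\cdot;\alpha)$, and $G:\mathbb R^d\times\mathbb R^p\to\mathbb R$ is infinitely differentiable. None of $G,p,\sigma,\alpha$ has to be known, and there is no growth condition on $G$. Examples are log-Gaussian fields, chi-square fields $\|Z\|^2$, scale mixtures $Z^1\exp(Z^2)$, and Gaussian fields $g_0(x)+g_1(x)Z(x)$ with smoothly varying mean and scale. We call $G$ *affine* if $G(x,\cdot)$ is affine for each $x$. With $\nabla$ denoting the gradient in $z$, define the *local microergodic parameter* and its averages by
$$\theta(x)=\sigma^2\alpha^{2\nu}\|\nabla G(x,Z(x))\|^2,\qquad \bar\theta_n=\frac1n\sum_{i=1}^n\theta(x_i),\qquad v_n=\frac1n\sum_{i=1}^n\theta(x_i)^2.\tag{5}$$

**Condition T.** Either $K_{\rm tap}\equiv1$, or $K_{\rm tap}$ is an isotropic compactly supported correlation function whose spectral density satisfies
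$$f_{\rm tap}(0)>0,\qquad f_{\rm tap}(w)\le C(1+\|w\|^2)^{-\nu-d/2-\epsilon}$$
for some $\epsilon>\max\{0,1-\nu\}$. In the latter case $cn^{-b}\le\gamma_n\le1$, where $c>0$ and $0\le b<\epsilon/\{d(\nu+\epsilon)\}$.

Put $\kappa_{\rm tap}=\min\{1,2/d\}$ if there is no taper. Otherwise put
$$\kappa_{\rm tap}=\min\Big\{\min\big(1,\tfrac2d\big)(1-bd),\ \min\big(1,\tfrac{2\epsilon}d\big)\Big(1-\frac{bd(\nu+\epsilon)}{\epsilon}\Big)\Big\}>0.\tag{6}$$
The first result concerns strong consistency.

**Theorem 1.** *Let $d\ge1$ and $\nu>0$, and assume (4) and Condition T. Then for every $\kappa<\min\{1/2,\,2\nu/d,\,\kappa_{\rm tap}\}$,*
$$n^\kappa(\hat\theta_n-\bar\theta_n)\to0\quad\text{with probability }1.$$
*If $G$ is affine, the term $2\nu/d$ can be left out of the minimum.*

**Remark.** Suppose that $p=1$, $X=g(Z)$, and the sites become uniformly distributed in the cube. Then $\hat\theta_n\to\sigma^2\alpha^{2\nu}T^{-d}\int_{[0,T]^d}g'(Z(x))^2dx$. The law of $Z$ has full support in $C([0,T]^d)$, so this limit is a constant only when $g$ is affine. Within this class, therefore, a nonrandom limit occurs only for Gaussian fields.

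The second result gives the limit law. We say that $\xi_n\to\xi$ *stably* if $E(Ye^{\imath\lambda\xi_n})\to E(Ye^{\imath\lambda\xi})$ for all real $\lambda$ and all bounded measurable functions $Y$ of $Z$. Let $\mathcal N$ be a standard normal variable independent of $Z$.

**Theorem 2.** *Let $d\le3$, and assume (4) and Condition T. If a taper is used, assume also that $\epsilon>d/4$ and*
$$b<\min\Big\{\frac{4-d}{4d},\ \frac{\min(2\epsilon,\,4\epsilon-d)}{4d(\nu+\epsilon)}\Big\}.\tag{7}$$
*Suppose that $\nu>d/4$, or $\nu=1/2$, or $G$ is affine.*

*(i) If $v_n\to v$ in probability, then $\sqrt n(\hat\theta_n-\bar\theta_n)\to\sqrt{2v}\,\mathcal N$ stably.*

*(ii) If $1/v_n$ is bounded in probability, then $\sqrt{n/(2v_n)}\,(\hat\theta_n-\bar\theta_n)\to\mathcal N$ stably.*

**Remark.** For $G(x,z)=z$ we have $\bar\theta_n=\sigma^2\alpha^{2\nu}$ and $v_n=(\sigma^2\alpha^{2\nu})^2$, and Theorems 1 and 2 contain Theorems 1–3 of [16]. The assumption $f_{\rm tap}(0)>0$ holds for every nonnegative taper, and it can be dropped in the ranges of $b$ considered in [16] (see Section 4). Our ranges are strictly larger. For example, take $d=2$, $\nu=1/2$ and the Wendland taper $(1-\|x\|)_+^4(1+4\|x\|)$, so that $\epsilon=1$. The bound on $b$ rises from $1/10$ to $1/3$ for consistency, and from $1/24$ to $1/6$ for the limit law. We do not claim that our bounds on $b$ are optimal.

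The variance in Theorem 2 can be estimated without knowing $G$.

**Corollary 1.** *Assume (4). Partition the sites into $o(n)$ groups whose largest diameter tends to 0. Let $\hat\theta_A$ be the untapered estimator computed from group $A$, and put $\hat v_n=n^{-1}\sum_A|A|\hat\theta_A^2$. Then $\hat v_n-v_n\to0$ in probability. Hence $\hat v_n$ may replace $v_n$ in the statistic of Theorem 2(ii).*

The third result shows that the set of smoothness values in Theorem 2 cannot be enlarged.

**Theorem 3.** *Let $d\le3$, $\nu\le d/4$ and $\nu\ne1/2$, and let $\hat\theta_n$ be any estimator allowed in Theorem 2. Take $p=1$ and $X=Z^2$, observed on the grid $\{T/k,2T/k,\dots,T\}^d$ with $n=k^d$. Then $v_n$ has a strictly positive almost sure limit, but both conclusions of Theorem 2 are false. If $\nu<d/4$, then $\sqrt n(\hat\theta_n-\bar\theta_n)$ is not bounded in probability.*

**Remark.** For $\nu<1$, a nonlinear transformation adds a term $\|x\|^{4\nu}$ to the covariance, which produces a bias of order $n^{-2\nu/d}$. When $\nu=1/2$ this term is a polynomial and is invisible at high frequencies. This is why the exponential covariance is covered for $d=2,3$ although $\nu\le d/4$.

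The proofs do not use equivalence of Gaussian measures. We build $Z$ from coarse to fine scales as a martingale, following an idea of Kahane [11], and apply Itô's formula in the scale variable, as Barashkov and Gubinelli [2] do in a different setting. The resulting terms are controlled by trace inequalities that depend on the sites only through the number of occupied cubes at each scale. Freezing the integrand to obtain a stable limit is a standard device; see [9].

Section 2 states the trace inequalities, and Section 3 introduces the martingales and bounds their moments. Section 4 deals with the taper. Theorems 1, 2 and 3 are proved in Sections 5, 6 and 7, and the lemmas are proved in the Appendix.

Throughout, $\imath=\sqrt{-1}$, $\|\cdot\|_q$ is the $L^q(P)$ norm, and $\preceq$ is the positive semidefinite order. Constants $c,C$ are positive and never depend on $n$ or on the sites. We write $A\lesssim B$ if $A\le\Lambda B$ for a random variable $\Lambda$ that has finite moments of all orders and does not depend on $n$, the sites, the scale variables, or any cube or test function involved. A dot between two arrays denotes the sum of their entrywise products.

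## 2. Spectral analysis

Absorbing $\sigma$ into $G$, we take $\sigma=1$. Write $K=K(\cdot;\alpha)$, $f=f(\cdot;\alpha)$ and $s=\nu+d/2$. Fix an integer $m>s+d$ and a number $\rho\in(0,\min\{\nu,1\})$, and let $\Omega=(-3,T+3)^d$. Put
$$\Sigma=(K(x_i-x_{i'})),\qquad \tilde\Sigma=(\alpha/\alpha_1)^{2\nu}\tilde{\mathbf R}_n,\qquad \Theta=\alpha^{-2\nu}\theta.$$
Then $n\alpha^{-2\nu}(\hat\theta_n-\bar\theta_n)=F_n+\tilde F_n$, where
$$F_n=\mathbf X_n'\Sigma^{-1}\mathbf X_n-\sum_{i=1}^n\Theta(x_i),\qquad \tilde F_n=\mathbf X_n'(\tilde\Sigma^{-1}-\Sigma^{-1})\mathbf X_n.\tag{8}$$

We identify a function $u(x)$ with the vector of its values at the sites, and a kernel $k(x,y)$ with the corresponding matrix. A stationary covariance that appears in a kernel is evaluated at $x-y$. Define
$$\langle u,v\rangle_n=u'\Sigma^{-1}v,\qquad \|u\|_n^2=\bar u'\Sigma^{-1}u,\qquad \ell(k)={\rm tr}(\Sigma^{-1}k),$$
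and let $\|k\|_*$ be the trace norm of $\Sigma^{-1/2}k\Sigma^{-1/2}$. Thus $|\ell(k)|\le\|k\|_*$, and $\ell(k)$ does not change when $x$ and $y$ are interchanged. Moreover
$$\ell\big(u(x)v(y)\big)=\langle u,v\rangle_n,\qquad \ell\big(u(x)K\big)=\sum_iu(x_i),\qquad \ell\big(u(x)K(x_i-y)\big)=u(x_i).\tag{9}$$

Suppose that $u(x)=\int e^{\imath w'x}g(w)dw$ at the sites. The Cauchy–Schwarz inequality gives $|c'u|^2\le(\bar c'\Sigma c)\int|g|^2/f$ for all $c\in\mathbb C^n$. Together with (2), this yields
$$\|u\|_n^2\le\int\frac{|g|^2}{f},\qquad \big\|u\big((\cdot-x_0)/r\big)\big\|_n\le Cr^{-\nu}\|u\|_{H^s}\quad(0<r\le1),\tag{10}$$
where $H^s$ is the Sobolev space on $\mathbb R^d$.

For $t\ge0$ put $r_t=e^{-t}$ and
$$K_t(x)=\frac1{\Gamma(\nu)}\int_{\alpha^2r_t^2/4}^\infty u^{\nu-1}\exp\Big(-u-\frac{\alpha^2\|x\|^2}{4u}\Big)du.$$
With lower limit 0, the integral equals $K(x)$ (Watson [17], Section 6.22). So $K_t$ is a smooth covariance function with spectral density $f_t\le f$, and its derivative in $t$ is
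$$\dot K_t(x)=\omega_te^{-\|x\|^2/r_t^2},\qquad 0<\omega_t\le Cr_t^{2\nu}.$$
Put $\bar K_t=K-K_t=\int_t^\infty\dot K_udu$ and $\varsigma_t=\bar K_t(0)$. Then $\varsigma_t\le Cr_t^{2\nu}$ and $\dot\varsigma_t=-\omega_t$.

For functions on $\Omega$ and kernels on $\Omega^2$ we use the scaled norms
$$|h|_t=\max_{|\beta|\le2m}\sup_\Omega r_t^{|\beta|}|\partial^\beta h|,\qquad [k]_{t,\lambda}=\max_{|\beta|\le2m}\sup_{\Omega^2}\frac{r_t^{|\beta|}|\partial^\beta k(x,y)|}{(1+\|x-y\|/r_t)^{\lambda}}.$$
Note that $[k_1k_2]_{t,\lambda_1+\lambda_2}\le C[k_1]_{t,\lambda_1}[k_2]_{t,\lambda_2}$, and that $[\dot K_t]_{t,\lambda}\le C_\lambda r_t^{2\nu}$ for every real $\lambda$.

Let $\Psi_t$ be the covariance matrix at the sites that corresponds to the spectral density $\psi_t(w)=r_t^{2s}(1+r_t^2\|w\|^2)^{-m}$. Let $D_a={\rm diag}(a(x_i))$.

**Lemma 1.** *We have $\dot K_t\preceq C\Psi_t$, $\Psi_t\preceq C\Sigma$ and $\int_0^\infty\Psi_tdt\preceq C\Sigma$. For real $a\in C_c^\infty(\Omega)$,*
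$$D_a\Psi_tD_a\preceq C|a|_t^2\Psi_t,\qquad D_a\Sigma D_a\preceq C|a|_0^2\Sigma.$$

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$. Put $\chi_{t,j}(x)=\chi(x/r_t-j)$ and $Q_{t,j}=r_t(j+[-1,1]^d)$. Let $I_t$ be the set of $j$ for which $Q_{t,j}$ contains a site; these cubes lie in $\Omega$. Let $N_t=|I_t|$, and let $N_t(S)$ count the $j\in I_t$ for which $Q_{t,j}$ meets the set $S$. For every configuration of sites,
$$N_t\le C\min\{n,e^{dt}\}\le Cn^{1-\kappa}e^{d\kappa t},\qquad 0\le\kappa\le1.\tag{11}$$

**Lemma 2.** *(i) If $k(x,y)$ is smooth in $x$ and vanishes for $x\notin Q_{t,j}$, then*
$$\|k\|_*\le Cr_t^{-\nu}\max_{|\beta|\le m}\sup_xr_t^{|\beta|}\|\partial_x^\beta k(x,\cdot)\|_n.$$
*(ii) If $k$ is smooth on $\Omega^2$ and vanishes whenever neither $x$ nor $y$ is in $S$, then*
$$\|k\|_*\le Cr_t^{-2\nu}N_t(S)\,[k]_{t,-d-1}.$$

**Lemma 3.** *Let $L(\phi)=\sum_ic_i\phi(x_i)$. Suppose that $|L(\chi_{t,j}\phi)|\le A_j|\phi|_t$ for all $j\in I_t$ and all smooth $\phi$. Then*
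$$\sum_{i,i'}c_ic_{i'}\dot K_t(x_i-x_{i'})\le Cr_t^{2\nu}\sum_{j\in I_t}A_j^2.$$

## 3. Some probability inequalities

We first truncate $G$. Multiply it by a function in $C_c^\infty(\Omega)$ that equals 1 on $[0,T]^d$. Unless $G$ is affine, multiply it also by a function in $C_c^\infty(\mathbb R^p)$ that equals 1 for $\|z\|\le R$. This changes neither $X$ nor $\theta$ on the cube when the event
$$\mathcal E_R=\Big\{\sup_{[0,T]^d}\|Z\|<R\Big\}$$
occurs, and $P(\mathcal E_R)\to1$ as $R\to\infty$. Unless we say otherwise, $G$ is truncated from now on. Then $\nabla G$ and all its derivatives are bounded.

Let $Z_t(x)$ be a mean-zero Gaussian process with $p$ independent components, each with covariance $K_{\min(t,u)}(x-y)$ between $(t,x)$ and $(u,y)$. It has independent increments in $t$. Let $(\mathcal F_t)$ be its filtration.

**Lemma 4.** *There is a version of $Z_t$ whose spatial derivatives are continuous in $(t,x)$ and which satisfies, on $\Omega$,*
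$$\|Z_t\|\lesssim1,\qquad \|Z_u-Z_t\|\lesssim r_t^\rho\quad(u\ge t),\qquad r_t^{|\beta|}\|\partial^\beta Z_t\|\lesssim r_t^\rho\quad(1\le|\beta|\le2m).$$

The uniform limit $Z_\infty$ has the law of $Z$ on $\Omega$, so we may take $Z=Z_\infty$. Let $P_\varsigma$ denote convolution in $z$ with the $N_p(0,\varsigma I)$ law. For a function $g(x,z)$ put
$$g_t(x)=(P_{\varsigma_t}g)(x,Z_t(x))=E\{g(x,Z(x))\mid\mathcal F_t\}.$$
By Itô's formula, $dg_t(x)=(\nabla g)_t(x)\cdot dZ_t(x)$. We write $X_t,V_t,H_t,J_t,\Theta_t,U_t$ for $g_t$ when $g$ is, respectively,
$$G,\quad\nabla G,\quad\nabla^2G,\quad\nabla^3G,\quad\|\nabla G\|^2,\quad\nabla\|\nabla G\|^2.$$

Let $\Delta h(x,y)=h(x)-h(y)$. Lemma 4 and the chain rule give $|X_t|_t\lesssim1$. For $h_t$ equal to any of $V_t,H_t,J_t,\Theta_t,U_t$, they give
$$|h_t|_t\lesssim1,\qquad [\Delta h_t]_{t,1}\lesssim r_t^\rho,\qquad |h_t-h_\tau|_t\lesssim r_\tau^\rho\quad(t\ge\tau).\tag{12}$$

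Put $W_t=\Theta_t-\|V_t\|^2$. The function $P_\varsigma\|\nabla G\|^2-\|P_\varsigma\nabla G\|^2$ has bounded derivatives of all orders in $(\varsigma,x,z)$ for $0\le\varsigma\le1$. At $\varsigma=0$ it vanishes, and by the heat equation its derivative in $\varsigma$ there is $\nabla^2G\cdot\nabla^2G$. Hence
$$|W_t|_t\lesssim\varsigma_t,\qquad |W_t-\varsigma_tH_t\cdot H_t|_t\lesssim\varsigma_t^2.\tag{13}$$

Call an adapted $\mathbb R^n$-valued process $Y_t$ *$\delta$-dominated* if $\|c'Y_t\|_q\le C_q\delta(c'\Sigma c)^{1/2}$ for all $c\in\mathbb R^n$, all $t$ and all $q\ge2$.

**Lemma 5.** *Let $A_t\in C_c^\infty(\Omega;\mathbb R^p)$ be progressively measurable with $|A_t|_t\lesssim\delta_1$. Let $Y_t$ be continuous and $\delta_2$-dominated, and let $q\ge2$.*

*(i) The vector martingale $\int_0^tA_u\cdot dZ_u$ is $\delta_1$-dominated. Its bracket has a derivative that is $\preceq\Lambda\delta_1^2\Psi_t$, with $\Lambda\lesssim1$.*

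*(ii) For symmetric $B$, $\|Y_t'BY_t\|_q\le C_q\delta_2^2\|\Sigma B\Sigma\|_*$.*

*(iii) $\big\|\int_0^\infty\langle Y_t,A_t\cdot dZ_t\rangle_n\big\|_q\le C_q\delta_1\delta_2\sqrt n$.*

By (10), $\|X_0\|_n\lesssim1$. Since $dX_t=V_t\cdot dZ_t$, it follows that $X_t$, $0\le t\le\infty$, is 1-dominated.

## 4. Tapered covariance functions

Let $f^\circ=(\alpha/\alpha_1)^{2\nu}f(\cdot;\alpha_1)$. The matrix $\tilde\Sigma$ corresponds to the spectral density $\tilde f=f^\circ*\{\gamma_n^df_{\rm tap}(\gamma_n\cdot)\}$, or to $\tilde f=f^\circ$ if there is no taper. With $e_w=(e^{\imath w'x_i})_{i\le n}$, define the measures
$$\mu(dw)=f(w)\,\bar e_w'\Sigma^{-1}e_w\,dw,\qquad \tilde\mu(dw)=\tilde f(w)\,\bar e_w'\tilde\Sigma^{-1}e_w\,dw.$$

**Lemma 6.** *Assume Condition T. The measures $\mu$ and $\tilde\mu$ have total mass $n$ and densities bounded by $C$. For $0<\kappa<\kappa_{\rm tap}$,*
$$\|\Sigma(\tilde\Sigma^{-1}-\Sigma^{-1})\Sigma\|_*\le\int|f/\tilde f-1|\,d\tilde\mu\le Cn^{1-\kappa}.$$

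Density bounds of this kind are familiar from the theory of equivalent Gaussian measures; see for example [5]. Our estimate of $\tilde f$ is a variant of those in [12, 16]. Combining Lemma 6 with Lemma 5(ii) gives
$$\|\tilde F_n\|_q\le C_qn^{1-\kappa},\qquad 0<\kappa<\kappa_{\rm tap}.\tag{14}$$

**Remark.** Without the assumption $f_{\rm tap}(0)>0$, the proof gives Lemma 6 with $\kappa_{\rm tap}$ replaced by $\min\{\kappa_{\rm tap},1-b(2\nu+d)\}$. The new term exceeds $1/2$ under the hypotheses of either Theorem 1 or Theorem 2 of [16].

## 5. Proof of Theorem 1

Apply Itô's formula to $\ell\big(X_t(x)X_t(y)-\Theta_t(x)K_t\big)$. By (9), this quantity tends to $F_n$ as $t\to\infty$. We obtain
$$F_n=\ell\big(X_0(x)X_0(y)-\Theta_0(x)K_0\big)+M^{(1)}-M^{(2)}+\mathcal D,\tag{15}$$
where
$$M^{(1)}=2\int_0^\infty\langle X_t,dX_t\rangle_n,\qquad M^{(2)}=\int_0^\infty\ell\big(K_t\,d\Theta_t(x)\big),\qquad \mathcal D=\int_0^\infty\ell(B_t\dot K_t)\,dt.$$
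By the symmetry of $\ell$ we may take
$$B_t=V_t(x)\cdot V_t(y)-\tfrac12\{\Theta_t(x)+\Theta_t(y)\}=-\tfrac12\|\Delta V_t\|^2-\tfrac12\{W_t(x)+W_t(y)\}.$$
The first term of (15) is $\lesssim1$ in absolute value, by Lemma 2(ii) with $t=0$. Lemma 5(iii) gives
$$\|M^{(1)}\|_q\le C_q\sqrt n.\tag{16}$$

*The drift.* By (12) and (13), $[B_t]_{t,2}\lesssim r_t^{2\eta}$ with $\eta=\rho$. If $G$ is affine, then $V_t$ is a fixed smooth function and $W_t=0$, so we can take $\eta=1$. Lemma 2(ii) and (11) now give
$$|\mathcal D|\lesssim\int_0^\infty N_tr_t^{2\eta}dt\le Cn^{1-\kappa},\qquad 0\le\kappa<\min\{1,2\eta/d\}.\tag{17}$$

*The second martingale.* Put $L_t(\phi)=\ell(\phi(x)K_t)$. We claim that
$$|L_t(\chi_{t,j}\phi)|\le Cr_t^{\rho-\nu}|\phi|_t,\qquad j\in I_t.\tag{18}$$
Pick a site $x_*\in Q_{t,j}$, and write $\varphi=\chi_{t,j}\phi$ and $h_x(y)=K_t(x-y)-K(x_*-y)$. By (9),
$$L_t(\varphi)=\varphi(x_*)+\ell\big(\varphi(x)h_x(y)\big).$$
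From (10) and $0\le f_t\le f$ we get $\|h_{x_*}\|_n^2\le\int(f-f_t)=\varsigma_t$. For $|\beta|\ge1$ we get in the same way
$$\|\partial_x^\beta h_x\|_n^2\le\int\|w\|^{2|\beta|}f_t(w)dw\le C+C\int_0^tr_u^{2\nu-2|\beta|}du\le Cr_t^{2\rho-2|\beta|}.$$
Hence $r_t^{|\beta|}\|\partial_x^\beta h_x\|_n\le Cr_t^\rho$ for $x\in Q_{t,j}$ and $0\le|\beta|\le m$. Now (18) follows from Lemma 2(i).

We have $M^{(2)}=\sum_l\int L_t(U_t^l\,dZ_t^l)$. By (12), (18) and Lemma 3, its bracket is $\lesssim\int_0^\infty N_tr_t^{2\rho}dt=o(n)$. The Burkholder–Davis–Gundy inequality gives
$$\|M^{(2)}\|_q=o(\sqrt n).\tag{19}$$

Let $\kappa>0$ be as in the theorem. Since $\kappa_{\rm tap}\le2/d$, we can choose $\rho$ so that $\kappa<2\eta/d$. Then (14)–(17) and (19) give
$$\|\hat\theta_n-\bar\theta_n\|_q\le C_qn^{-\kappa},\qquad q\ge2,\tag{20}$$
uniformly over all configurations of sites. Apply (20) with a slightly larger $\kappa$ and a large $q$. Markov's inequality and the Borel–Cantelli lemma give the theorem for truncated $G$. For the original $G$ it therefore holds almost surely on each $\mathcal E_R$, and we let $R\to\infty$. □

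## 6. Proof of Theorem 2

A direct calculation from (6) and (7) shows that $\kappa_{\rm tap}>1/2$. So $\tilde F_n=o_P(\sqrt n)$ by (14). If $\nu>d/4$ or $G$ is affine, we can take $\eta>d/4$, and (17) gives $\mathcal D=o_P(\sqrt n)$. Section 6.1 proves the same for $\nu=1/2$. In all three cases, (15) and (19) then give
$$F_n+\tilde F_n=M^{(1)}+o_P(\sqrt n).\tag{21}$$

### 6.1. The drift when $\nu=1/2$

Now $K(x)=e^{-\alpha\|x\|}$, and we choose $\rho\in(2/5,1/2)$. We shall cancel the leading part of $B_t\dot K_t$ by means of the kernel
$$\Phi_t=-\tfrac12\|\Delta V_t\|^2\bar K_t+\{H_t(x)\cdot H_t(y)\}\,\Pi_t,\qquad \Pi_t=\tfrac12\bar K_t^2-\varsigma_t\bar K_t.$$

*Step 1: an identity.* Abbreviate $\mathcal H_t=H_t(x)\cdot H_t(y)$ and $\mathcal J_t=J_t(x)\cdot J_t(y)$. The drift coefficients of $\|\Delta V_t\|^2$, $\mathcal H_t$ and $\Pi_t$ are, respectively,
$$\omega_t\,\Delta H_t\cdot\Delta H_t+2\mathcal H_t(\omega_t-\dot K_t),\qquad \mathcal J_t\dot K_t,\qquad (\omega_t-\dot K_t)\bar K_t+\varsigma_t\dot K_t.$$
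In the drift of $\Phi_t$, the two terms containing $\mathcal H_t(\omega_t-\dot K_t)\bar K_t$ cancel. So the drift coefficient of $\Phi_t$ is $\Xi_t-B_t\dot K_t$, where
$$\Xi_t=\big[\varsigma_t\mathcal H_t-\tfrac12\{W_t(x)+W_t(y)\}\big]\dot K_t-\tfrac12\omega_t(\Delta H_t\cdot\Delta H_t)\bar K_t+\mathcal J_t\dot K_t\Pi_t.\tag{22}$$
For fixed $n$, $\ell(\Phi_t)\to0$ as $t\to\infty$. Therefore
$$\mathcal D=\ell(\Phi_0)+\int_0^\infty\ell(\Xi_t)\,dt+M^{(3)},\qquad M^{(3)}=\sum_{l=1}^p\int_0^\infty L_t^l(dZ_t^l).\tag{23}$$
Here, with $H_t^l$ and $J_t^l$ obtained by setting one index equal to $l$,
$$L_t^l(\phi)=\ell\Big(-\{\Delta V_t\cdot\Delta(H_t^l\phi)\}\bar K_t+\{\phi(x)J_t^l(x)\cdot H_t(y)+\phi(y)H_t(x)\cdot J_t^l(y)\}\Pi_t\Big).\tag{24}$$

*Step 2: a class of kernels.* Say that $k$ has *size $A$* at time $t$ if $k=k_1\bar K_t+k_2$, where $k_1,k_2$ are smooth on $\Omega^2$, $k_1$ and its first derivatives vanish on the diagonal, and
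$$[k_1]_{t,2}\lesssim A,\qquad [k_2]_{t,-d-1}\lesssim r_tA.$$
Multiplication by a smooth $h$ with $[h]_{t,0}\lesssim A_1$ turns size $A$ into size $AA_1$.

Let $u\ge t$. Then $[k_1]_{u,4}\le Ce^{-2(u-t)}[k_1]_{t,2}$. This is immediate for derivatives of order at least two, and for those of lower order it follows from Taylor's formula at $(x,x)$. Now write $\bar K_t=\int_t^\infty\dot K_udu$ and apply Lemma 2(ii) at each scale. If $k_1$ and $k_2$ vanish whenever neither argument is in $S$, we obtain
$$|\ell(k)|\lesssim A\Big\{N_t(S)+\int_t^\infty e^{-2(u-t)}N_u(S)\,du\Big\}.\tag{25}$$

*Step 3: $\Pi_t$ has size $r_t$.* This is where we use $\nu=1/2$. The functions $\cosh(\alpha\|x\|)$ and $\sinh^2(\alpha\|x\|)$ are smooth. Put
$$k_1(x)=\cosh(\alpha\|x\|)-1+K_t(0)-K_t(x),\qquad k_2=\Pi_t-k_1\bar K_t.$$
Since $\bar K_t-(k_1+\varsigma_t)=K-\cosh(\alpha\|x\|)=-\sinh(\alpha\|x\|)$, we have
$$k_2=\tfrac12\bar K_t^2-(k_1+\varsigma_t)\bar K_t=\tfrac12\big\{\sinh^2(\alpha\|x\|)-(k_1+\varsigma_t)^2\big\}.\tag{26}$$
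Thus $k_2$ is smooth. The function $k_1$ and its gradient vanish at 0. For $|\beta|\ge2$,
$$|\partial^\beta K_t|\le C+C\int_0^tr_u^{1-|\beta|}du\le Cr_t^{1-|\beta|}.$$
Hence $[k_1]_{t,2}\le Cr_t$.

For $\|x\|\le r_t$, the last expression in (26) gives $r_t^{|\beta|}|\partial^\beta k_2|\le Cr_t^2$. For $\|x\|\ge r_t$, integration of $\partial^\beta\dot K_u$ over $u\ge t$ gives $r_t^{|\beta|}|\partial^\beta\bar K_t|\le C_\lambda r_t(\|x\|/r_t)^{-\lambda}$ for every $\lambda$, and we use the middle expression in (26). Together these bounds give $[k_2]_{t,-d-1}\le Cr_t^2$, as required.

*Step 4: the terms of (23).* The square bracket in (22) equals
$$-\tfrac12\varsigma_t\,\Delta H_t\cdot\Delta H_t-\tfrac12\{W_t^*(x)+W_t^*(y)\},\qquad W_t^*=W_t-\varsigma_tH_t\cdot H_t.$$
By (12) and (13), its $[\cdot]_{t,2}$ norm is $\lesssim r_t^{1+2\rho}$. Using Step 3 for the last term of (22), we see that all three terms of $\Xi_t$ have size $r_t^{1+2\rho}$. Similarly $\Phi_0$ has size 1.

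Take $\kappa=3/5$ in (11), so that $N_u\le Cn^{2/5}e^{9u/5}$. Since $9/5<1+2\rho<2$, (25) gives
$$|\ell(\Phi_0)|+\int_0^\infty|\ell(\Xi_t)|\,dt\lesssim n^{2/5}.$$

Next replace $\phi$ by $\chi_{t,j}\phi$ in (24). The kernel then has size $|\phi|_t$, and (25) applies with $S=Q_{t,j}$. So Lemma 3 applies to $L_t^l$ with
$$A_j\lesssim N_t(Q_{t,j})+\int_t^\infty e^{-2(u-t)}N_u(Q_{t,j})\,du.$$
For $u\ge t$ we have $N_u(Q_{t,j})\le Ce^{d(u-t)}$ and $\sum_jN_u(Q_{t,j})\le CN_u$. Taking $\kappa=1/6$ in (11), we find
$$\sum_jN_u(Q_{t,j})^2\le Cn^{5/6}e^{t/2}e^{7(u-t)/2}.$$
Since $7/4<2$, Minkowski's inequality gives $\sum_jA_j^2\lesssim n^{5/6}e^{t/2}$. The bracket of $M^{(3)}$ is therefore $\lesssim n^{5/6}\int_0^\infty e^{-t/2}dt$. By (23), $\mathcal D=o_P(\sqrt n)$.

### 6.2. The limit law of $M^{(1)}$

Put $u_n=n^{-1}\sum_i\Theta(x_i)^2=\alpha^{-4\nu}v_n$. We show that for every bounded $\mathcal F_\infty$-measurable $Y$ and every bounded Lipschitz function $h$,
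$$E\big[Y\exp\{\imath h(u_n)M^{(1)}/\sqrt n\}\big]-E\big[Y\exp\{-h(u_n)^2u_n\}\big]\to0.\tag{27}$$
By approximation in $L^1$, we may suppose that $Y$ is $\mathcal F_\tau$-measurable for all large $\tau$.

Fix such a $\tau$. For $t\ge\tau$ put $Y_t=V_\tau\cdot(Z_t-Z_\tau)$, and let $M^\tau=2\int_\tau^\infty\langle Y_t,dY_t\rangle_n$. Then
$$\tfrac12(M^{(1)}-M^\tau)=\int_0^\infty\langle X_{\min(t,\tau)},dX_t\rangle_n+\int_\tau^\infty\langle X_t-X_\tau-Y_t,dX_t\rangle_n+\int_\tau^\infty\langle Y_t,dX_t-dY_t\rangle_n.$$
By Lemmas 1 and 5(i), and by (10), the first integral has bracket
$$\lesssim(1+\tau)\sup_{t\le\tau}\|X_t\|_n^2\lesssim(1+\tau)e^{2m\tau},$$
a bound that is free of $n$. For the other two integrals, note that $dX_t-dY_t=(V_t-V_\tau)\cdot dZ_t$ and $|V_t-V_\tau|_t\lesssim r_\tau^\rho$. Lemma 5(i) and (iii) then give
$$\limsup_{n\to\infty}n^{-1/2}\|M^{(1)}-M^\tau\|_2\le Cr_\tau^\rho.\tag{28}$$

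Given $\mathcal F_\tau$, the vector $Y_\infty$ is centred Gaussian with covariance $\Gamma=\{V_\tau(x)\cdot V_\tau(y)\}\bar K_\tau$. By Itô's formula, $M^\tau=\|Y_\infty\|_n^2-\ell(\Gamma)$. So $M^\tau$ is conditionally distributed as $\sum_i\lambda_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal variables and the $\lambda_i$ are the eigenvalues of $\mathbf A=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$.

Put $a=\|V_\tau\|^2$ and $\mathbf B=\Sigma^{-1/2}D_a\Sigma^{1/2}$. In the rest of this paragraph, constants may depend on $\tau$ and on the sample path. Since $\bar K_\tau\preceq\Sigma$, Lemma 1 shows that $\mathbf A$ and $\mathbf B$ have operator norms at most $C$. The trace norm of $\mathbf A-\mathbf B$ is the $\|\cdot\|_*$ norm of
$$\Gamma-a(x)K=-\int_\tau^\infty\{V_\tau(x)\cdot\Delta V_\tau\}\dot K_u\,du-a(x)K_\tau.$$
Now $[V_\tau(x)\cdot\Delta V_\tau]_{u,1}\le Cr_u$. By Lemma 2(ii), this trace norm is at most $C(1+\int_0^\infty N_ur_udu)=o(n)$. Consequently
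$$\frac1n\sum_i\lambda_i^2=\frac1n{\rm tr}(\mathbf B^2)+o(1)=u_n^\tau+o(1),\qquad u_n^\tau=\frac1n\sum_ia(x_i)^2.$$
The $\lambda_i$ are bounded, so expanding the characteristic function of a chi-square variable gives, almost surely,
$$E\big[\exp\{\imath h(u_n^\tau)M^\tau/\sqrt n\}\mid\mathcal F_\tau\big]-\exp\{-h(u_n^\tau)^2u_n^\tau\}\to0.$$

Finally, $u_n$ and $u_n^\tau$ are bounded, and $|u_n-u_n^\tau|\lesssim r_\tau^\rho$ by (12). Combining this with (16), (28) and the last display, we see that the modulus of the left side of (27) has upper limit at most $Cr_\tau^\rho$. Letting $\tau\to\infty$ proves (27).

### 6.3. Conclusion

By (21), we may replace $M^{(1)}$ by $F_n+\tilde F_n$ in (27). Apply the resulting statement to $Y$ times the indicator of $\mathcal E_R$, and let $R\to\infty$. This shows that it also holds for the original $G$.

Taking $h$ constant proves (i). Taking $h(u)=\lambda\{2\max(u,\delta)\}^{-1/2}$ and then letting $\delta\to0$ proves (ii). □

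*Proof of Corollary 1.* We may suppose that $G$ is truncated. Let $\bar\theta_A$ be the average of $\theta$ over group $A$. Since $\theta$ is bounded, (20) gives $E|\hat\theta_A^2-\bar\theta_A^2|\le C|A|^{-\kappa}$ for some $\kappa\in(0,1)$. If there are $g_n$ groups, concavity gives $n^{-1}\sum_A|A|^{1-\kappa}\le(g_n/n)^\kappa\to0$. Also $v_n-n^{-1}\sum_A|A|\bar\theta_A^2\to0$, because $\theta$ is uniformly continuous. □

## 7. Proof of Theorem 3

Here $G(x,z)=z^2$ is not truncated, and $\Theta=4Z^2$. Hence $v_n\to16\alpha^{4\nu}T^{-d}\int_{[0,T]^d}Z^4>0$. By truncation and (14), we still have $\tilde F_n=o_P(\sqrt n)$. Since $EX(x)X(y)=1+2K^2$ and $\ell(K)=n$,
$$EF_n=\ell(1)+2\ell(K^2-2K)=O(1)+2\int\frac gf\,d\mu,\qquad g=f*f-2f.\tag{29}$$

We first find the behaviour of $g$ at infinity. Let $K^{(\lambda)}$ be the Matérn correlation with smoothness $\lambda$ and inverse range $\alpha$. If $\lambda$ is not an integer, the power series for $\mathcal K_\lambda$ gives
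$$K^{(\lambda)}(x)=b_\lambda(\|x\|^2)+\|x\|^{2\lambda}a_\lambda(\|x\|^2),$$
where $a_\lambda,b_\lambda$ are entire, $b_\lambda(0)=1$ and $a_\lambda(0)\ne0$. Under our assumptions, neither $\nu$ nor $2\nu$ is an integer. With $c_\nu=a_\nu(0)^2/a_{2\nu}(0)\ne0$, it follows that
$$K^2-2K-c_\nu K^{(2\nu)}=\phi_0+\|x\|^{2\nu+2}\phi_1+\|x\|^{4\nu+2}\phi_2$$
for smooth $\phi_0,\phi_1,\phi_2$. All derivatives of the left side decay exponentially at infinity. A dyadic decomposition about the origin therefore shows that its Fourier transform is $O(\|w\|^{-d-2\nu-2})$. Since $4\nu<2\nu+2$, (2) shows that $\|w\|^{2\nu}g(w)/f(w)$ has a nonzero limit as $\|w\|\to\infty$.

Next we locate the mass of $\mu$. On the grid, $w\mapsto e_w$ has period $2\pi k/T$ in each coordinate. For $w$ in the cell $[-\pi k/T,\pi k/T]^d$ we have $f(w)\ge ck^{-2s}$. For large $L$, the sum of $f$ over those periodic translates of $w$ that have norm greater than $Lk$ is at most $CL^{-2\nu}k^{-2s}$. Thus
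$$\mu(\|w\|>Lk)\le CL^{-2\nu}n\le n/2$$
for a suitable fixed $L$. By Lemma 6, any fixed ball has $\mu$-measure $O(1)$. Outside a large fixed ball, $g/f$ has constant sign. So (29) gives, for large $n$,
$$|EF_n|\ge cn^{1-2\nu/d}.\tag{30}$$

The variable $F_n$ is a polynomial of degree four in Gaussian variables, so $\|F_n\|_4\le C\|F_n\|_2$ by hypercontractivity (Janson [10], Chapter 5). By the Paley–Zygmund inequality, if $F_n/\sqrt n$ is bounded in probability, then it is bounded in $L^2$. When $\nu<d/4$, this contradicts (30). When $\nu=d/4$, either conclusion of Theorem 2 would make $F_n/\sqrt n$ converge in law to a centred variable. Uniform integrability would then give $EF_n/\sqrt n\to0$, which again contradicts (30). □

**Remark.** The same argument explains the restriction $d\le3$ in Theorem 2. Take $X=Z$ on the grid, with no taper and $\alpha_1\ne\alpha$. Then $E(F_n+\tilde F_n)=\int(f/f^\circ-1)d\tilde\mu$. The integrand has constant sign and modulus at least $c(1+\|w\|)^{-2}$. So the mean has modulus at least $cn^{1-2/d}$, which is not $o(\sqrt n)$ when $d\ge4$.

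## 8. Appendix

*Proof of Lemma 1.* The spectral density of $\dot K_t$ is $\omega_t(4\pi)^{-d/2}r_t^de^{-r_t^2\|w\|^2/4}\le C\psi_t(w)$. Since $m>s$ and $r_t\le1$, we have $\psi_t\le Cf$ and
$$\int_0^\infty\psi_t(w)dt=\int_0^1r^{2s-1}(1+r^2\|w\|^2)^{-m}dr\le Cf(w).$$
This proves the first three inequalities.

Give $H^m$ the norm $\{\int|\hat u|^2(1+r_t^2\|w\|^2)^mdw\}^{1/2}$. Up to a factor free of $c$, $(c'\Psi_tc)^{1/2}$ is the norm of $\sum_ic_i\delta_{x_i}$ in the dual space. By Leibniz's rule, multiplication by $a$ has norm at most $C|a|_t$ on $H^m$, and hence on its dual. This gives the bound for $D_a\Psi_tD_a$. By interpolation, multiplication by $a$ has norm at most $C|a|_0$ on $H^s$, and the bound for $D_a\Sigma D_a$ follows in the same way. □

*Proof of Lemma 2.* Write $r=r_t$, and fix $\tilde\chi\in C_c^\infty((-2,2)^d)$ equal to 1 on $[-1,1]^d$.

(i) Let $A$ be the maximum on the right side. Fourier inversion in $x$ gives
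$$k(x,y)=\int\tilde\chi(x/r-j)e^{\imath\xi'(x/r-j)}\,\hat k(\xi,y)\,d\xi,\qquad \hat k(\xi,y)=\frac1{(2\pi)^d}\int e^{-\imath\xi'u}k(r(j+u),y)\,du.$$
Integration by parts gives $\|\hat k(\xi,\cdot)\|_n\le CA(1+\|\xi\|)^{-m}$. By (10), the factor that depends on $x$ has $\|\cdot\|_n$ norm at most $Cr^{-\nu}(1+\|\xi\|)^s$. Since $\|u(x)v(y)\|_*=\|u\|_n\|v\|_n$ and $m>s+d$, integration over $\xi$ proves (i).

(ii) At the sites, $k$ is the sum over $j,j'\in I_t$ of $k_{jj'}=\chi_{t,j}(x)\chi_{t,j'}(y)k(x,y)$. Applying (10) in the variable $y$, and then part (i), gives
$$\|k_{jj'}\|_*\le Cr^{-2\nu}(1+\|j-j'\|)^{-d-1}[k]_{t,-d-1}.$$
Also $k_{jj'}=0$ unless $Q_{t,j}$ or $Q_{t,j'}$ meets $S$. Summing over $j$ and $j'$ proves (ii). □

*Proof of Lemma 3.* The left side is the sum over $j,j'\in I_t$ of $L$ applied in both variables to $\chi_{t,j}(x)\chi_{t,j'}(y)\dot K_t(x-y)$. We may insert the factors $\tilde\chi(x/r_t-j)$ and $\tilde\chi(y/r_t-j')$ without changing this kernel. On their supports,
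$$r_t^{|\beta|}|\partial^\beta\dot K_t(x-y)|\le C_\beta r_t^{2\nu}e^{-\|j-j'\|}.$$
Applying the hypothesis first in $y$ and then in $x$ bounds the $(j,j')$ term by $Cr_t^{2\nu}A_jA_{j'}e^{-\|j-j'\|}$. Now use $2A_jA_{j'}\le A_j^2+A_{j'}^2$ and sum. □

*Proof of Lemma 4.* All spatial derivatives of $K_t$ are locally Lipschitz in $(t,x)$, so Kolmogorov's criterion provides the smooth version. Let $l\ge0$ be an integer. For $l\le t\le l+1$, each component of $r_l^{|\beta|}\partial^\beta(Z_t-Z_l)(x)$ is a Gaussian martingale with variance at most $C_\beta e^{-2\nu l}$. For $q>\max\{d,2\}$, the scaled Sobolev inequality reads
$$|h|_l^q\le Ce^{dl}\sum_{|\beta|\le2m+1}\int_\Omega|r_l^{|\beta|}\partial^\beta h|^q.$$
With Doob's inequality, this shows that $S_l=\sup_{l\le t\le l+1}|Z_t-Z_l|_l$ satisfies $\|S_l\|_q\le C_qe^{-(\nu-d/q)l}$. Since $\rho<\nu$, the variable
$$\Lambda=1+|Z_0|_0+\sum_{l\ge0}e^{\rho l}S_l$$
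has finite moments of all orders. Summing $S_l\le\Lambda e^{-\rho l}$ over $l$ gives the first two bounds. For $|\beta|\ge1$ we have $|\beta|>\rho$, and so
$$\|\partial^\beta Z_t\|\le C\Lambda\sum_{0\le l\le t}e^{(|\beta|-\rho)l}\le C\Lambda r_t^{\rho-|\beta|}.\qquad\square$$

*Proof of Lemma 5.* The derivative of the bracket in (i) is $\sum_lD_{A_t^l}\dot K_tD_{A_t^l}$. By Lemma 1, it is $\preceq C|A_t|_t^2\Psi_t$. Since $\int\Psi_tdt\preceq C\Sigma$, the Burkholder–Davis–Gundy inequality completes the proof of (i).

For (ii), diagonalize $\Sigma^{1/2}B\Sigma^{1/2}$. This gives $Y_t'BY_t=\sum_i\lambda_i(c_i'Y_t)^2$, where $c_i'\Sigma c_i=1$ and $\sum_i|\lambda_i|=\|\Sigma B\Sigma\|_*$. Now apply the triangle inequality in $L^q$.

By (i), the bracket of the integral in (iii) is at most $\Lambda\delta_1^2\int Y_t'\Sigma^{-1}\Psi_t\Sigma^{-1}Y_t\,dt$. By the Hölder and Minkowski inequalities and (ii), its $L^q$ norm is at most
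$$C_q\delta_1^2\delta_2^2\int_0^\infty{\rm tr}(\Sigma^{-1}\Psi_t)dt\le C_q\delta_1^2\delta_2^2\,n.$$
The Burkholder–Davis–Gundy inequality gives (iii). □

*Proof of Lemma 6.* Since $\tilde\Sigma=\int e_w\bar e_w'\tilde f(w)dw$, the mass of $\tilde\mu$ is $n$. By (2), $f^\circ(w)\le C(1+\|v\|)^{2s}f^\circ(w+v)$. This inequality is preserved by convolution with a probability density, so $\tilde f$ satisfies it with the same constant.

Take a Schwartz function $\zeta(x)=\int e^{\imath v'x}\hat\zeta(v)dv$ that equals 1 on $[0,T]^d$. At the sites, $e_w=\zeta(x)e^{\imath w'x}$. The first part of (10), with $\tilde f$ in place of $f$, gives
$$\bar e_w'\tilde\Sigma^{-1}e_w\le\int\frac{|\hat\zeta(v)|^2}{\tilde f(w+v)}dv\le\frac C{\tilde f(w)}.$$
So $\tilde\mu$ has a bounded density. The same argument applies to $\mu$. Splitting the integral at $\|w\|=n^{1/d}$, we deduce that
$$\int\|w\|^{-d\kappa}d\tilde\mu\le Cn^{1-\kappa},\qquad 0<\kappa<1.\tag{31}$$

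The symmetric matrix $\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}-I$ has the same eigenvalues as
$$\tilde\Sigma^{-1/2}(\Sigma-\tilde\Sigma)\tilde\Sigma^{-1/2}=\int\tilde\Sigma^{-1/2}e_w\bar e_w'\tilde\Sigma^{-1/2}\,\{f(w)-\tilde f(w)\}\,dw.$$
The triangle inequality for the trace norm gives the first inequality of the lemma. If there is no taper, then $|f/\tilde f-1|\le C\min\{1,\|w\|^{-2}\}$, and the second inequality follows from (31).

Now suppose that there is a taper. Write $\gamma=\gamma_n$ and $g(v)=\gamma^df_{\rm tap}(\gamma v)$. The function $g$ is an even probability density. Since $\nu+\epsilon>1$, it satisfies $\int\|v\|^2g\le C\gamma^{-2}$. Choose $c_0\in(0,1]$ such that $f_{\rm tap}\ge c$ on the ball of radius $2c_0$.

*Low frequencies.* For $\|w\|\le c_0/\gamma$,
$$\tilde f(w)\ge\int_{\|v\|\le c_0}f^\circ(v)g(w-v)dv\ge c\gamma^d.$$
Hence this ball contributes at most $C\int_{\|w\|\le c_0/\gamma}(\gamma^{-d}f+1)dw\le C\gamma^{-d}$ to $\int|f/\tilde f-1|d\tilde\mu$.

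*High frequencies.* Let $\|w\|>c_0/\gamma$. Restricting the convolution to $\|v\|\le c_0/\gamma$ shows that $\tilde f(w)\ge cf(w)$. Next split
$$\tilde f(w)-f^\circ(w)=\int\{f^\circ(w-v)-f^\circ(w)\}g(v)\,dv$$
at $\|v\|=\|w\|/2$. On the inner region, the linear Taylor term integrates to zero and the Hessian of $f^\circ$ is at most $C\|w\|^{-2}f(w)$. So this region contributes at most $Cf(w)(\gamma\|w\|)^{-2}$. On the outer region, Chebyshev's inequality gives the same bound for the term containing $f^\circ(w)$. The remaining term is at most
$$C\sup_{\|v\|>\|w\|/2}g(v)\le Cf(w)\gamma^{-2\nu-2\epsilon}\|w\|^{-2\epsilon}.$$
Also $|f^\circ/f-1|\le C\|w\|^{-2}$. Since $f/\tilde f$ is bounded in this region, we conclude that
$$|f/\tilde f-1|\le C\min\{1,(\gamma\|w\|)^{-2}\}+C\min\{1,(\gamma^{1+\nu/\epsilon}\|w\|)^{-2\epsilon}\}.$$

Let $0<\kappa_1<\min\{1,2/d\}$ and $0<\kappa_2<\min\{1,2\epsilon/d\}$. The two minima are at most $(\gamma\|w\|)^{-d\kappa_1}$ and $(\gamma^{1+\nu/\epsilon}\|w\|)^{-d\kappa_2}$. By (31) and $\gamma\ge cn^{-b}$,
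$$\int|f/\tilde f-1|\,d\tilde\mu\le C\big\{n^{bd}+n^{1-\kappa_1(1-bd)}+n^{1-\kappa_2(1-bd(\nu+\epsilon)/\epsilon)}\big\}.$$
Taking $\kappa_1$ and $\kappa_2$ close to their upper limits proves the lemma.

Finally, suppose that $f_{\rm tap}(0)=0$, and take $c_0=1$. The function $f_{\rm tap}$ is analytic and not identically zero, so it has positive mass on the unit ball. Restricting the convolution to $\|v\|\le1/\gamma$ gives $\tilde f(w)\ge c(\|w\|+1/\gamma)^{-2s}$. The high-frequency argument is unchanged, and the low frequencies now contribute at most $C\gamma^{-2\nu-d}$. This proves the remark in Section 4. □
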